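\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

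\title{An Elementary Proof of the Error Bound Behind the Koopman Scaling Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-driven Koopman models fit linear dynamics to nonlinear features of the state. Abuduweili, Pang, Li, and Liu bounded the error of this fit in terms of the sample size $m$, the latent dimension $n$, and a leverage constant $\kappa_n$, and derived a scaling law from the bound. Their proof applies the matrix Bernstein inequality to two random matrices and then perturbs a matrix inverse. This paper gives a simpler, self-contained proof. We stack the features with their regression residual and study the second-moment matrix of this one vector. If that matrix is close to its mean, the normal equations give both the invertibility of the Gram matrix and the error bound. The required concentration follows by differentiating a trace exponential twice. No matrix variance is computed, and no matrix concentration theorem or trace inequality is assumed. The argument recovers the theorem with its original constants and lowers the sufficient sample size from $12\kappa_n\log(2n/\delta)$ to any value above $\frac{16}{3}\kappa_n\log(2n/\delta)$.
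\end{abstract}

\section{Introduction}

Linear models of nonlinear systems make prediction and control inexpensive. The Koopman operator~\cite{koopman} is an exact linear model, but it acts on an infinite-dimensional space of observables. Extended Dynamic Mode Decomposition (EDMD)~\cite{williams} replaces it by a matrix, fitted by least squares to finitely many features and transitions. Korda and Mezi\'c~\cite{korda} proved that this approximation converges, and finite-data estimates followed~\cite{nuske,llamazares,fassler}.

Abuduweili et al.~\cite[Theorem~1]{source} made the trade-off between data and latent dimension explicit. They extend the leverage-based least-squares theory of Cohen, Davenport, and Leviatan~\cite{cdl} to obtain a sampling error of order $\sqrt{\kappa_n\log n/m}$ in operator norm. Their proof treats the Gram matrix and the cross-moment matrix separately. It computes three matrix variances, applies the matrix Bernstein inequality twice, and joins the two estimates through a perturbation bound for the inverse Gram matrix. The Bernstein inequality is quoted from~\cite{tropp}, where it is derived from Lieb's concavity theorem.

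This paper proves the same theorem without these steps. The contributions are:
\begin{itemize}
\item \textbf{A reduction to one symmetric matrix.} The features and the rescaled residual form a bounded vector whose second-moment matrix is block diagonal. A single inequality then gives both invertibility and the sampling bound.
\item \textbf{A proof with no quoted concentration result.} After a deterministic shift, the summands are positive semidefinite with mean $\bI$. This case reduces to a scalar differential inequality, which we derive in full.
\item \textbf{The full theorem, with better constants.} The assumptions and the confidence level are those of~\cite{source}. The bound is smaller, holds for fewer samples, and also covers controlled systems.
\end{itemize}

\section{Preliminary: Koopman Operator and EDMD}

Let $f:\mathcal{S}\to\mathcal{S}$ be measurable, let $\mu$ be a probability measure on $\mathcal{S}$, and let $\cH=L_2(\mathcal{S},\mu)$. The Koopman operator of the system $s^+=f(s)$ is $\cK\psi=\psi\circ f$. Fix a dictionary $\bPhi:\mathcal{S}\to\mathbb{R}^n$ whose components span a subspace $\cH_n\subseteq\cH$, with orthogonal projection $\cP_n$. For $s\sim\mu$ and samples $s_1,\dots,s_m$, put
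\begin{align*}
\bG_n&=\E[\bPhi(s)\bPhi(s)^\top],\qquad \bA_n=\E[\bPhi(f(s))\bPhi(s)^\top],\\
\bG_{n,m}&=\frac1m\sum_{i=1}^m\bPhi(s_i)\bPhi(s_i)^\top,\\
\bA_{n,m}&=\frac1m\sum_{i=1}^m\bPhi(f(s_i))\bPhi(s_i)^\top .
\end{align*}
When the Gram matrices are invertible, the population and empirical EDMD matrices are determined by the normal equations
\begin{align}
\bK_n\bG_n=\bA_n,\qquad \bK_{n,m}\bG_{n,m}=\bA_{n,m}. \label{eq:normal}
\end{align}
They define operators $\cK_n$ and $\cK_{n,m}$ on $\cH_n$, which send $\bc^\top\bPhi$ to $\bc^\top\bK_n\bPhi$ and $\bc^\top\bK_{n,m}\bPhi$, respectively.

The \textbf{residual} of the population fit is
\begin{align*}
\brho(s):=\bPhi(f(s))-\bK_n\bPhi(s).
\end{align*}
The first equation in \eqref{eq:normal} says that $\E[\brho\bPhi^\top]=\mathbf{0}$. Hence $(\cK-\cK_n)(\bc^\top\bPhi)=\bc^\top\brho$ is orthogonal to $\cH_n$, that is, $\cK_n=\cP_n\cK|_{\cH_n}$.

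We write $\|\cdot\|_\sigma$ for the spectral norm, $\preceq$ for the semidefinite order, and $[\ba;\bb]$ for a stacked column vector.

\section{Koopman Approximation Analysis}

We keep the setting of~\cite{source} and its split into a sampling error and a projection error. The simplification concerns the sampling error, which carries all the probabilistic work.

The ingredients have precedents. Cohen, Davenport, and Leviatan~\cite{cdl} subtract the population fit to bound the mean squared error for one target function, and Fassler et al.~\cite{fassler} apply such estimates to EDMD in the Frobenius norm. In randomized linear algebra, products of a basis with a regression residual are controlled through the Gram matrix of their joint span; see Cohen, Nelson, and Woodruff~\cite{cnw}. The closest deterministic statement is that of Xu et al.~\cite[Lemma~B.1]{xu}, who compare empirical and exact projections through the Gram error on an enlarged space. A classical comparison of least-squares fits under two inner products is due to Haberman~\cite{haberman}, and our factor $\eta/\sqrt{1-\eta^2}$ is the one familiar from the Kantorovich--Wielandt inequalities. Our stacked vector is chosen so that this type of argument needs only $\kappa_n$, and not the leverage constant of the enlarged space.

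Lemma~\ref{lem:conc} below is a matrix Chernoff bound of a known type, and its proof follows the iteration of Ahlswede and Winter~\cite{aw}. In place of their appeal to the Golden--Thompson inequality, we use a second-derivative estimate of the kind found in Nesterov~\cite{nesterov}. Mackey et al.~\cite{mackey} base matrix concentration on a related elementary trace inequality. None of these results is assumed here.

\subsection{Setting and Error Decomposition}

\begin{assumption}[Bounded Koopman Operator]\label{as:K}
There is $M<\infty$ such that $\|\cK\psi\|_\cH\le M\|\psi\|_\cH$ for all $\psi\in\cH$.
\end{assumption}

Fix a class of observables $\mathcal{V}\subseteq\cH$, and let $\mathcal{V}_1=\{\psi\in\mathcal{V}:\|\psi\|_\cH\le1\}$. The total, sampling, and projection errors are
\begin{align*}
\epsilon(n,m)&:=\sup_{\psi\in\mathcal{V}_1}\|(\cK_{n,m}\cP_n-\cK)\psi\|_\cH,\\
\epsilon_{\text{samp}}(n,m)&:=\|(\cK_{n,m}-\cK_n)\cP_n\|_{\mathcal{L}(\cH)},\\
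\epsilon_{\text{proj}}(n)&:=\sup_{\psi\in\mathcal{V}_1}\|(\cK_n\cP_n-\cK)\psi\|_\cH .
\end{align*}
By the triangle inequality,
\begin{align}
\epsilon(n,m)\le\epsilon_{\text{samp}}(n,m)+\epsilon_{\text{proj}}(n). \label{eq:split}
\end{align}

\subsection{Sampling Error: Why Is One Matrix Enough?}

\begin{assumption}[i.i.d.\ Samples]\label{as:iid}
The states $s_1,\dots,s_m$ are independent with law $\mu$, and $\bPhi$ does not depend on them.
\end{assumption}
\begin{assumption}[Bounded Features]\label{as:bounded}
$\sup_{s\in\mathcal{S}}\|\bPhi(s)\|_2<\infty$.
\end{assumption}
\begin{assumption}[Linearly Independent Features]\label{as:gram}
$\bG_n$ is positive definite.
\end{assumption}

Under these assumptions the \textbf{leverage constant}
\begin{align*}
\kappa_n:=\sup_{s\in\mathcal{S}}\bPhi(s)^\top\bG_n^{-1}\bPhi(s)
\end{align*}
is finite. The function under the supremum has mean $n$, so $\kappa_n\ge n\ge1$.

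\begin{proposition}[Sampling Error]\label{prop:samp}
Suppose Assumptions~\ref{as:K}--\ref{as:gram} hold. Let $\delta\in(0,1)$, $\ell=\log(2n/\delta)$, and $m>\frac{16}{3}\kappa_n\ell$. With probability at least $1-2\delta$, $\bG_{n,m}$ is invertible and
\begin{align}
\epsilon_{\text{\rm samp}}(n,m)\le4(1+M)\sqrt{\frac{\kappa_n\ell}{3m-16\kappa_n\ell}}. \label{eq:samp}
\end{align}
\end{proposition}

\begin{proof}
We build the stacked vector, deduce both conclusions from one event, and bound the probability of that event.

\textit{Step 1 (stacking).}
Replacing $\bPhi$ by $\mathbf{T}\bPhi$, with $\mathbf{T}$ invertible, turns each Gram matrix $\bG$ into $\mathbf{T}\bG\mathbf{T}^\top$ and each EDMD matrix $\bK$ into $\mathbf{T}\bK\mathbf{T}^{-1}$. The operators and $\kappa_n$ do not change, so we may assume $\bG_n=\bI$. Then $\|\bPhi(s)\|_2^2\le\kappa_n$ and $\|\bc^\top\bPhi\|_\cH=\|\bc\|_2$, and $\epsilon_{\text{samp}}=\|\bK_{n,m}-\bK_n\|_\sigma$ for real or complex $\cH$.

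Since $\E[\brho\bPhi^\top]=\mathbf{0}$, every $\bc\in\mathbb{R}^n$ satisfies
\begin{align*}
\|\bK_n^\top\bc\|_2^2+\E[(\bc^\top\brho)^2]=\|\cK(\bc^\top\bPhi)\|_\cH^2\le M^2\|\bc\|_2^2 .
\end{align*}
Thus $\E[\brho\brho^\top]\preceq M^2\bI$ and $\|\bK_n\|_\sigma\le M$, and the latter gives $\|\brho(s)\|_2\le(1+M)\sqrt{\kappa_n}$. The vector $\bz:=[\bPhi;\brho/(1+M)]\in\mathbb{R}^{2n}$ therefore satisfies $\|\bz\|_2^2\le2\kappa_n$ and
\begin{align}
\bSig:=\E[\bz\bz^\top]=\begin{bmatrix}\bI&\mathbf{0}\\ \mathbf{0}&\E[\brho\brho^\top]/(1+M)^2\end{bmatrix}\preceq\bI . \label{eq:block}
\end{align}
Let $\bSig_m=\frac1m\sum_i\bz(s_i)\bz(s_i)^\top$.

\textit{Step 2 (normal equations).}
Suppose $\|\bSig_m-\bSig\|_\sigma\le\eta<1$. Let $\ba,\bb\in\mathbb{R}^n$ be such that the first block of $\bSig_m[\ba;\bb]$ vanishes, that is,
\begin{align}
\frac1m\sum_{i=1}^m\bPhi(s_i)\,\bz(s_i)^\top[\ba;\bb]=\mathbf{0}. \label{eq:orth}
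\end{align}
By \eqref{eq:block}, the first block of $(\bSig-\bSig_m)[\ba;\bb]$ is then $\ba$, so
\begin{align}
\|\ba\|_2^2\le\eta^2\big(\|\ba\|_2^2+\|\bb\|_2^2\big). \label{eq:key}
\end{align}

For $\bb=\mathbf{0}$, this says that $\bG_{n,m}\ba=\mathbf{0}$ forces $\ba=\mathbf{0}$. Hence $\bG_{n,m}$ is invertible.

Now let $\bc$ be a unit vector, and take $\ba=(\bK_n-\bK_{n,m})^\top\bc$ and $\bb=(1+M)\bc$. Then
\begin{align*}
\bz(s)^\top[\ba;\bb]=\big(\bPhi(f(s))-\bK_{n,m}\bPhi(s)\big)^\top\bc,
\end{align*}
so the left side of \eqref{eq:orth} is $(\bA_{n,m}-\bK_{n,m}\bG_{n,m})^\top\bc$, which vanishes by \eqref{eq:normal}. Solving \eqref{eq:key} for $\|\ba\|_2$ and maximizing over $\bc$ gives
\begin{align}
\|\bK_{n,m}-\bK_n\|_\sigma\le(1+M)\frac{\eta}{\sqrt{1-\eta^2}} . \label{eq:det}
\end{align}

\textit{Step 3 (concentration).}
We use the following lemma, which is proved immediately below.

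\begin{lemma}[Second-Moment Concentration]\label{lem:conc}
Let $\bz_1,\dots,\bz_m\in\mathbb{R}^d$ be i.i.d.\ with $\|\bz_i\|_2^2\le L$, where $L\ge1$, and with $\bSig=\E[\bz_i\bz_i^\top]\preceq\bI$. Let $\bSig_m=\frac1m\sum_i\bz_i\bz_i^\top$. For $0<\eta\le1$,
\begin{align*}
\mathbb{P}\big(\|\bSig_m-\bSig\|_\sigma>\eta\big)\le2d\,e^{-3m\eta^2/(8L)}.
\end{align*}
\end{lemma}

Take $d=2n$, $L=2\kappa_n$, and $\eta^2=16\kappa_n\ell/(3m)<1$. The event of Step~2 fails with probability at most $4ne^{-\ell}=2\delta$, and \eqref{eq:det} becomes \eqref{eq:samp}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Put $R=L+1$ and $\bX_i=\bz_i\bz_i^\top+(\bI-\bSig)$. Then $\mathbf{0}\preceq\bX_i\preceq R\bI$ and $\E[\bX_i]=\bI$. We add these matrices to a trace exponential one at a time.

\textit{Step 1 (one summand).}
Fix real symmetric matrices $\mathbf{D}$ and $\bX$ with $\mathbf{0}\preceq\bX\preceq R\bI$. Let $\bZ=\mathbf{D}+t\bX$ and $F(t)=\tr e^{\bZ}$. The derivative formula $\frac{d}{dt}e^{\bZ}=\int_0^1e^{v\bZ}\bX e^{(1-v)\bZ}\,dv$ gives $F'(t)=\tr(\bX e^{\bZ})$. Differentiate again, and write the result in an orthonormal eigenbasis of $\bZ$, with eigenvalues $\lambda_j$:
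\begin{align*}
F''(t)&=\sum_{j,k}X_{jk}^2\int_0^1e^{v\lambda_j+(1-v)\lambda_k}\,dv\\
&\le\sum_{j,k}X_{jk}^2\,\frac{e^{\lambda_j}+e^{\lambda_k}}{2}=\tr(\bX^2e^{\bZ})\le R\,F'(t).
\end{align*}
The two inequalities use the convexity of the scalar exponential and $\bX^2\preceq R\bX$. Hence $e^{-Rt}F'(t)$ is nonincreasing, so $F'(t)-e^{Rt}F'(0)$ is nonnegative for $t\le0$ and nonpositive for $t\ge0$. Integrating from $0$ to $t$ gives, for either sign of $t$,
\begin{align}
\tr e^{\mathbf{D}+t\bX}\le\tr e^{\mathbf{D}}+\frac{e^{Rt}-1}{R}\,\tr(\bX e^{\mathbf{D}}). \label{eq:onestep}
\end{align}

\textit{Step 2 (iteration).}
Apply \eqref{eq:onestep} with $\bX=\bX_k$ and $\mathbf{D}=t\sum_{i<k}\bX_i$. Since $\bX_k$ is independent of $\mathbf{D}$ and has mean $\bI$, adding it multiplies the expected trace by at most $(L+e^{Rt})/R$. The trace starts at $d$, and $\sum_{i\le m}\bX_i=m\bI+m\bm{\Delta}$ with $\bm{\Delta}=\bSig_m-\bSig$. Therefore, for $L|t|\le\frac34$,
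\begin{align*}
\E\tr e^{tm\bm{\Delta}}\le d\Big(\frac{Le^{-t}+e^{Lt}}{L+1}\Big)^m\le d\big(1+\tfrac23Lt^2\big)^m .
\end{align*}
The last step applies, at $y=-t$ and $y=Lt$, the bound
\begin{align*}
e^y\le1+y+\frac{y^2}{2}\sum_{k\ge0}\Big(\frac{|y|}{3}\Big)^k\le1+y+\tfrac23y^2\quad(|y|\le\tfrac34).
\end{align*}
Set $t=3\eta/(4L)$. If $\|\bm{\Delta}\|_\sigma>\eta$, then $\tr e^{tm\bm{\Delta}}+\tr e^{-tm\bm{\Delta}}>e^{tm\eta}$. By Markov's inequality, this has probability at most $2d\,e^{2mLt^2/3-tm\eta}=2d\,e^{-3m\eta^2/(8L)}$.
\end{proof}

\begin{remark}[Controlled systems]\label{rem:control}
Consider the setting of~\cite[Remark~1]{source}. The pairs $(x_i,u_i)$ are i.i.d.\ with law $\nu$ and state marginal $\mu$, and the law of $x^+=f(x,u)$ is at most $M^2\mu$. The regressor $\mathbf{r}=[\bPhi(x);u]\in\mathbb{R}^{n+n_u}$ is bounded, has a positive definite second moment, and has leverage constant $\kappa_r$. Put $\bar\kappa=\max\{\kappa_n,\kappa_r\}$, $\tilde{\mathbf{r}}=\E[\mathbf{r}\mathbf{r}^\top]^{-1/2}\mathbf{r}$, and $\mathbf{y}=\bG_n^{-1/2}\bPhi(x^+)$. Then
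\begin{align*}
\E[\tilde{\mathbf{r}}\tilde{\mathbf{r}}^\top]=\bI,\quad \E[\mathbf{y}\mathbf{y}^\top]\preceq M^2\bI,\quad \|\tilde{\mathbf{r}}\|_2^2,\ \|\mathbf{y}\|_2^2\le\bar\kappa .
\end{align*}
These are the only properties of the pair $(\bPhi(s),\bPhi(f(s)))$ used above. The proof thus applies to $(\tilde{\mathbf{r}},\mathbf{y})$ with $d=2n+n_u$, with $\bar\kappa$ in place of $\kappa_n$, and with $\ell=\log(2(n+n_u)/\delta)$. It bounds $\|\mathbf{W}_m-\mathbf{W}\|_\sigma$ by the right side of \eqref{eq:samp}, where $\mathbf{W}_m$ and $\mathbf{W}$ are the empirical and population regression matrices of $\mathbf{y}$ on $\tilde{\mathbf{r}}$. For $\psi=\bc^\top\bG_n^{-1/2}\bPhi$, the two predictions differ by $\bc^\top(\mathbf{W}_m-\mathbf{W})\tilde{\mathbf{r}}$, whose $L_2(\nu)$ norm is at most $\|\mathbf{W}_m-\mathbf{W}\|_\sigma\|\psi\|_\cH$.
\end{remark}

\paragraph*{Why the residual is only rescaled}
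An orthonormal basis of $\cH_n+\cK\cH_n$ would make $\bSig=\bI$, but the leverage constant of this space is not controlled by $\kappa_n$ and $M$. For example, let $f(s)=s+\tau$ on $\mathbb{R}/\mathbb{Z}$ with the uniform measure and $0<\tau<\frac12$. Let the only feature $\phi$ equal $1$ on $[0,\frac12)$ and $-1$ elsewhere, so that $\kappa_1=M=1$. The function $\cK\phi-\phi$ is nonzero exactly on a set of measure $2\tau$, so the enlarged space has leverage constant at least $1/(2\tau)$. Dividing the residual by $1+M$ keeps $\|\bz\|_2^2\le2\kappa_n$, and the deterministic term $\bI-\bSig$ in $\bX_i$ supplies the missing part of the mean.

\subsection{Projection Error: What the Dictionary Leaves Out}

The deterministic estimate is that of~\cite[Proposition~2]{source}. We include its short proof for completeness.

\begin{assumption}[Approximation Rate]\label{as:approx}
For some $C,\beta>0$, both $\dist(\psi,\cH_n)$ and $\dist(\cK\psi,\cH_n)$ are at most $Cn^{-\beta}$ for all $n$ and all $\psi\in\mathcal{V}_1$.
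\end{assumption}

\begin{proposition}[Projection Error]\label{prop:proj}
Assumptions~\ref{as:K} and~\ref{as:approx} imply $\epsilon_{\text{\rm proj}}(n)\le(1+M)Cn^{-\beta}$.
\end{proposition}
\begin{proof}
For $\psi\in\mathcal{V}_1$, the identity $\cK_n=\cP_n\cK|_{\cH_n}$ gives
\begin{align*}
(\cK-\cK_n\cP_n)\psi=(\cK\psi-\cP_n\cK\psi)+\cP_n\cK(\psi-\cP_n\psi).
\end{align*}
The two terms have norms at most $Cn^{-\beta}$ and $MCn^{-\beta}$.
\end{proof}

\subsection{Error Bound}

The second assertion below is Theorem~1 of~\cite{source}.

\begin{theorem}[Error Bound]\label{thm:main}
Suppose Assumptions~\ref{as:K}--\ref{as:approx} hold. Let $\delta\in(0,1)$, $\ell=\log(2n/\delta)$, $\bar M=\max\{1,M\}$, and $m>\frac{16}{3}\kappa_n\ell$. With probability at least $1-2\delta$, $\bG_{n,m}$ is invertible and
\begin{align}
\epsilon(n,m)\le(1+M)\bigg(4\sqrt{\frac{\kappa_n\ell}{3m-16\kappa_n\ell}}+Cn^{-\beta}\bigg). \label{eq:main}
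\end{align}
If $m\ge12\kappa_n\ell$, then on the same event
\begin{align}
\epsilon(n,m)\le4\bar M\bigg(\sqrt{\frac{2\kappa_n\ell}{m}}+\frac{\kappa_n\ell}{m}\bigg)+(1+M)Cn^{-\beta}. \label{eq:original}
\end{align}
\end{theorem}
\begin{proof}
Inserting Propositions~\ref{prop:samp} and~\ref{prop:proj} into \eqref{eq:split} gives \eqref{eq:main}. For \eqref{eq:original}, put $\xi=\kappa_n\ell/m$. Since $1+M\le2\bar M$, it suffices to show that
\begin{align*}
\frac{2}{\sqrt{3-16\xi}}\le\sqrt2+\sqrt\xi\qquad(0\le\xi\le\tfrac1{12}).
\end{align*}
The left side is convex and the right side is concave, so only the endpoints need checking. There we have $2/\sqrt3<\sqrt2$ and $\sqrt{12/5}<1.6<\sqrt2+1/\sqrt{12}$.
\end{proof}

The last comparison involves only the sampling terms. Proposition~\ref{prop:samp} and Remark~\ref{rem:control} therefore also imply Proposition~1 and Remark~1 of~\cite{source} with their stated constants.

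\section{Conclusion}

This paper proved the error bound behind the Koopman scaling law from the concentration of one second-moment matrix. Because the residual is orthogonal to the features, invertibility and accuracy are two instances of inequality \eqref{eq:key}. Because the shifted summands have mean $\bI$, the concentration follows from $F''\le RF'$ and Markov's inequality. The scaling and consistency corollaries of~\cite{source} draw their sampling estimates from the results proved here, so they too hold without appeal to the matrix Bernstein inequality.

The implication \eqref{eq:det} does not use independence. An extension to samples taken along a trajectory would therefore need only a replacement for Lemma~\ref{lem:conc}.

\end{document}
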